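# When Lazy Leaders Play Each Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalai and Vempala gave two lazy versions of Hannan's perturbed leader. One rounds the past to a random grid, and the other occasionally reflects its perturbation. On a fixed sequence of length $T$, both have $O(\sqrt T)$ expected regret and switch decisions $O(\sqrt T)$ times. An adaptive adversary defeats both. We ask what happens when the opponent is another copy of the same algorithm.

The two algorithms then behave very differently. The grid can have linear expected regret, even in a two-player zero-sum game. With reflections, in almost every two-player game, the expected regret is $\tilde O(T^{2/3})$ and the expected number of switches falls to $\tilde O(T^{1/3})$. Both exponents are exact. Their sum is $1$, which is the best possible for any pair of algorithms. In almost every game with more players, reflections give regret $\tilde O(T^{3/4})$.

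## 1 Introduction

An online algorithm is lazy if it seldom recomputes or changes its decision. Kalai and Vempala [12] made Hannan's algorithm [11] lazy by correlating its perturbations over time. If the costs are fixed in advance, the correlation has no effect on the expected total. They note that it does matter against an adaptive adversary. With two experts, an adversary that always charges the expert used last forces linear regret on any algorithm that switches $o(T)$ times (see [2]).

In a repeated game, the costs come from other learners. These react to our past decisions, so the guarantee for fixed sequences is lost. Yet they only follow their own leaders, and may be unable to exploit us. We ask whether the two lazy algorithms of [12], FLL and FLL\*, can be used by all the players at once. Three examples show the range of answers.

**Pennies on a grid.** Two players each show a side of a coin. The first pays 1 if the sides match, and the second pays 1 otherwise. Each player has one expert that says heads and several that say tails. Both use FLL, which rounds each expert's total up to a random grid of spacing $1/\epsilon$ and follows the smallest rounded total. By Theorem 1, for suitable numbers of experts and every large integer spacing,

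$$E[\text{regret of the second player}]\ \ge\ \frac{T}{60}-\frac{10}{\epsilon}.$$

**Pennies with reflections.** Now let each player have two experts. The first player pays 2 on two heads, 1 on two tails, and 0 otherwise. The second pays 2 minus this amount. Both use FLL\* with the usual choice $\epsilon=1/\sqrt T$. By Theorem 3,

$$E[\text{regret}]=O(T^{2/3}\log^2T),\qquad E[\text{switches}]=O(T^{1/3}\log^3T).$$

By Theorem 4, neither exponent can be lowered. Compared with the bounds for a fixed sequence, the players have more regret and are much lazier.

**Shared roads.** Several commuters choose paths in a graph, and the time on an edge depends on how many of them use it. If all of them run FLL\*, then for almost every choice of the edge times, Theorem 2 gives each of them expected regret $O(T^{3/4}\sqrt{\log T})$.

### 1.1 Generalization

The positive results rest on one feature of a game: the cost vector that a player sees in a period does not depend on its own decision in that period. As a result, FLL\* players together nearly preserve a simple measure. Relative to this measure, their play can produce only $O(\log T)$ entropy in $T$ periods. We show that this is too little to exploit a player. In a two-player game it is also too little to keep the totals near a tie, which explains why switches are so rare.

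Other lazy algorithms appear in [9, 6, 2, 14], with regret guarantees for oblivious opponents. We know of no earlier analysis of FLL or FLL\* in self-play. Fresh perturbations are safe against any opponent [3], and optimistic methods do far better in self-play when mixed strategies are observed [5]. Neither kind of guarantee limits switching. Without perturbations one gets fictitious play, which converges in zero-sum games [13], but at rates with arbitrarily small exponents [1].

The standard way to limit switching in a game is to have everyone update at the ends of $B$ common blocks. This guarantees regret $O(T/\sqrt B)$, which is also the minimax rate against adaptive adversaries on convex decision sets [4]. It gives $T^{3/4}$ for the $\sqrt T$ oracle calls that FLL\* makes, and $T^{5/6}$ for $T^{1/3}$ switches. Theorem 3 improves on both with an unmodified algorithm, no common schedule and no signalling of payoffs.

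We borrow three ideas. Preservation of volume in the space of totals is known for continuous-time regularized learning [8]. Using entropy to control a time-averaged density is the method of Guo, Papanicolaou and Varadhan [10]. Comparing the values of a function along short paths is standard for Markov chains [7]. The proofs below are self-contained.

## 2 Algorithms

We first put the model of [12] into a game. We then recall the two lazy algorithms and state what each does in self-play. All proofs are in the appendix.

### 2.1 The model

There are $k$ players. Player $i$ has a finite set $\mathcal D_i\subset\mathbb R^{n_i}$ of at least two decisions, and an oracle

$$M_i(z)=\arg\min_{d\in\mathcal D_i}d\cdot z$$

that breaks ties by a fixed order. In period $t$ the players choose decisions $d^i_t$ simultaneously. Player $i$ then sees a *state* $s^i_t\in\mathbb R^{n_i}$ and pays $d^i_t\cdot s^i_t$. The state is a fixed but arbitrary function of the other players' decisions in that period. In a matrix game, the decisions are unit vectors and the states are rows or columns of the cost matrices.

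We drop the index $i$ when discussing one player, and write $s_{1:t}=s_1+\dots+s_t$. A player's *regret* after $T$ periods is

$$\sum_{t=1}^T d_t\cdot s_t-\min_{d\in\mathcal D}d\cdot s_{1:T}.$$

A *switch* is a period in which some player's decision differs from its previous one. The players use the same $\epsilon$ and independent randomness.

Our upper bounds exclude certain coincidences among the costs. The first condition is:

- **(N1)** $\sigma\cdot s\ne0$ for every state $s$ of every player $i$ and every $\sigma\in\{-1,1\}^{n_i}$.

A *tie* of a player is a hyperplane $\{z:d\cdot z=\tilde d\cdot z\}$, where $d\neq\tilde d$ are two of its decisions. We name each tie by a unit normal $w$. A two-player game is *nondegenerate* if (N1) holds and if, for each player and any states $s,\tilde s$ produced by two different decisions of its opponent:

- **(N2)** $w\cdot s$, $w\cdot(s+\tilde s)$ and $w\cdot(s-\tilde s)$ are nonzero for every tie $w$.
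- **(N3)** $(w\cdot s)(\tilde w\cdot\tilde s)\ne(w\cdot\tilde s)(\tilde w\cdot s)$ for any two different ties $w,\tilde w$.

Each condition excludes the zeros of finitely many nonzero polynomials. So almost every bimatrix game is nondegenerate, as is almost every zero-sum matrix game. The second example of the introduction is nondegenerate.

### 2.2 The grid

- **FLL**($\epsilon$) [12]:
  1. Draw $p$ uniformly from $[0,1/\epsilon)^n$, once.
  2. In period $t$, round each coordinate of $s_{1:t-1}$ up to the grid $p+\frac1\epsilon\mathbb Z^n$, and apply $M$ to the result.

**Theorem 1.** *There is a two-player constant-sum matrix game with costs in $\{0,1\}$, satisfying (N1), with the following property. If $1/\epsilon$ is a large enough integer and both players use FLL($\epsilon$), then for every $T$ the second player has expected regret at least $T/60-10/\epsilon$.*

A player can switch only when one of its totals passes a grid line. In this game, that locks the two players into a cycle determined by their grids. On average the cycle favors the first player.

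### 2.3 Reflections

Let $\mu$ be the probability density proportional to $e^{-\epsilon|p|_1}$.

- **FLL\***($\epsilon$) [12]:
  1. Draw $p_1$ from $\mu$.
  2. In period $t$, play $M(s_{1:t-1}+p_t)$.
  3. With probability $\min\{1,\mu(p_t-s_t)/\mu(p_t)\}$, let $p_{t+1}=p_t-s_t$. Otherwise *reflect*: let $p_{t+1}=-p_t$.

The oracle is needed again only after a reflection. For the rest of this section, fix $c>0$ and suppose that

$$T\ge2,\qquad 1/T\le\epsilon\le c/\sqrt T.$$

The letter $C$ and the notation $O(\cdot)$, $\Omega(\cdot)$ stand for constants that depend only on the game and on $c$.

**Theorem 2.** *In any game satisfying (N1), if all players use FLL\*($\epsilon$), then each of them has*

$$E[\text{regret}]\le C\sqrt{\frac{T\log T}{\epsilon}}+\frac{C\log T}{\epsilon}.$$

The idea is to look at the decision a player *would* make next if it reflected now. These unplayed decisions have low regret whenever reflections are rare. The entropy bound then shows that the played and unplayed decisions have nearly the same expected total cost.

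### 2.4 Two players

The played and unplayed decisions differ only when the player's total is near a tie. Our main theorem comes from showing that this seldom happens.

**Theorem 3.** *In any nondegenerate two-player game, if both players use FLL\*($\epsilon$), then*

$$E[\text{regret of each player}]\le\frac C\epsilon\Big((\epsilon T)^{1/3}\log^2T+\log^5T\Big),$$

$$E[\text{switches}]\le C\Big((\epsilon T)^{2/3}\log^3T+\log^8T\Big).$$

The game need not be zero-sum. When one player passes through a tie, the random timing of its switches shifts the other player's total. Undoing these shifts would produce entropy. So the other total spreads out, and most passages occur while it is far from every tie. After such a passage, the other player keeps its decision for a long time.

## 3 Applications

With $\epsilon=c/\sqrt T$, Theorem 3 says that the expected empirical distribution of play is an $\tilde O(T^{-1/3})$-approximate coarse correlated equilibrium. Theorem 2 gives $\tilde O(T^{-1/4})$ for any fixed number of players. Theorem 2 also covers the game of Theorem 1, so the two algorithms are separated on a single game.

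For shared roads, a commuter's state lists the time it would spend on each edge, given the others' paths. Condition (N1) says that no signed sum of these times vanishes, which is true for almost all values of the times.

### 3.1 Zero-sum games

In a zero-sum game, each bound in Theorem 3 shows that the other is tight.

**Theorem 4.** *Consider a constant-sum matrix game whose equilibrium is unique and not pure. For any two algorithms, let $W$ be the expected number of switches in $T$ periods. Let $R$ be the largest expected regret of either player at a time in $(T/2,T]$. Then*

$$(R+1)(W+1)=\Omega(T).$$

*If the game is also nondegenerate and both players use FLL\*($c/\sqrt T$), then as $T\to\infty$,*

$$R=\Omega(T^{2/3}/\log^3T),\qquad W=\Omega(T^{1/3}/\log^2T).$$

Thus, up to logarithms, FLL\* remains on the optimal curve between regret and switching in self-play, although it moves to a different point of that curve.

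## 4 Conclusions and Open Problems

On a fixed sequence, expected regret depends only on the distribution of each period's decision. In a game, it also depends on how the periods are coupled. The grid can lose its guarantee entirely. Reflections give exponents $2/3$ for regret and $1/3$ for switches.

Several questions remain. For three or more players, we do not know whether $3/4$ can be lowered to $2/3$. Our argument uses the fact that a switch shifts the opponent's total in a direction that does not depend on a third party. We also do not know whether nondegeneracy is needed, and we have not tried to control how the constants depend on the game. Larger values of $\epsilon$ may give less regret, but then simultaneous reflections need a finer treatment. Finally, Theorem 1 uses an exact cycle, and FLL may do better in a typical game.

## A Analysis

Throughout, $\Lambda=1/\epsilon$.

The exponents can be guessed from the pennies example. There the totals circle around the equilibrium. If they are at distance $R$ from it, the regret is about $R$ and a lap takes about $R$ periods. Each switch of FLL\* comes early or late by about $\Lambda$ periods, which changes $R$ by about $\pm\Lambda$. After $W$ switches one expects $R\approx\Lambda\sqrt W$ and $T\approx WR$, so that $W\approx(\epsilon T)^{2/3}$. This is only motivation, and the proofs do not use it.

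### A.1 FLL

*Proof of Theorem 1.* Each player has one heads action and $h$ tails actions, with $h$ odd. Player 1 pays 1 if the sides match, and player 2 pays 1 otherwise. Every state is a $0/1$ vector with an odd number of ones, so (N1) holds. We ignore the null event that two grid offsets coincide or that one is an integer.

A player's tails actions all have the same total. Among their offsets, take the one that comes last before the heads offset, cyclically modulo $\Lambda$. Some tails action has a smaller rounded total than heads if and only if this one does. So we may discard the other tails actions.

Four totals remain. Let $c_1,c_2$ be the tails totals of players 1 and 2, and let $c_3,c_4$ be their heads totals, with indices read modulo 4. The rounded value of $c_j$ first jumps after $e_j\in\{1,\dots,\Lambda\}$ increments, and it jumps again after every $\Lambda$ further increments.

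Suppose both players start on tails. Play passes through the phases TT, HT, HH, TH, TT, and so on. In phase $j$ the totals $c_{j-1}$ and $c_j$ grow. The owner of $c_j$ pays, and the phase ends when a jump of $c_j$ makes it switch. Phase 1 lasts $e_1$ periods. During it $c_4$ jumps $\eta$ times, where $\eta=1$ if $e_4\le e_1$ and $\eta=0$ otherwise.

Let $r_j$ be the number of increments that $c_j$ needs for its next jump at the start of phase $j$. Then

$$r_2=e_2,\qquad r_3=e_3,\qquad r_4=e_4-e_1+\eta\Lambda.$$

Suppose these three numbers are less than $\Lambda$. We claim that for all $j\ge2$, phase $j$ lasts $\eta\Lambda+r_j$ periods, $c_{j-1}$ jumps $\eta$ times during it, and $r_{j+3}=\Lambda-r_j$.

Indeed, at the start of phase $j-1$, the two rounded totals of the owner of $c_j$ differ by less than $\Lambda$, because that player has just switched or play has just begun. By induction, the larger one then jumps $\eta$ times. So $c_j$ needs $\eta+1$ jumps to overtake it, which takes $\eta\Lambda+r_j$ periods. The total $c_{j-1}$ has just jumped when phase $j$ starts, and $0<r_j<\Lambda$. So it jumps $\eta$ times and ends $\Lambda-r_j$ increments short of its next jump. It then rests until phase $j+3$. This proves the claim.

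From phase 2 on, the lengths repeat every six phases, and six phases take $3(2\eta+1)\Lambda\le9\Lambda$ periods. Player 2 pays in the even phases. These make up a fraction

$$F=\frac12+\frac{(e_2+e_4-e_1-e_3)/\Lambda+\eta-\frac12}{3(2\eta+1)}$$

of the cycle, so player 2 pays at least $FT-10\Lambda$. Set $F=0$ if either supposition fails.

Let $\alpha\Lambda$ and $\beta\Lambda$ be the heads offsets of players 1 and 2, so $\alpha,\beta$ are independent and uniform on $[0,1]$. As $h$ and $\Lambda$ both tend to infinity, $(e_1,e_3,e_2,e_4)/\Lambda$ tends to $(\alpha,\alpha,\beta,\beta)$ in probability, and both suppositions hold with probability tending to 1. Since $E|\alpha-\beta|=1/3$,

$$E[F]\to\frac12+\frac12\cdot\frac{\frac23-\frac12}{3}+\frac12\cdot\frac{-\frac23+\frac12}{9}=\frac12+\frac1{54}.$$

Fix $h$ so that $E[F]\ge\frac12+\frac1{60}$ for all large $\Lambda$. The better side costs at most $T/2$ in hindsight, and the theorem follows. ∎

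### A.2 The entropy of FLL\*

We may assume that $T$ is large, since otherwise Theorems 2 and 3 hold by the choice of $C$. We often use $\epsilon^2T=O(1)$, that is, $\epsilon T=O(\Lambda)$. Let $A\ge1$ bound $|s|_1$ for all states. Let $\gamma\in(0,1]$ be a lower bound on the absolute values in (N1), and in (N2) when it is assumed. Distances are Euclidean.

A *configuration* $x=(S,p)$ lists the totals and perturbations of all players at the start of a period. The vector $S$ lies in the countable group generated by the joint state vectors. Let $dx$ be counting measure in $S$ times Lebesgue measure in $p$. Let $\mu(x)$ be the product of the players' densities at $p$, and put $d\pi=\mu(x)\,dx$.

A configuration determines all the decisions and states of its period. For each player, put

$$a=S+p,\qquad b=S-p,\qquad d=M(a),\qquad \hat d=M(b+s).$$

The pair $(a,b)$ becomes $(b+s,a+s)$ if the player reflects, and $(a,b+2s)$ if it does not. Given the past, each player reflects with probability at most $\epsilon A$. Cut time after every period in which someone reflects, and call the pieces *stretches*. States are constant on a stretch, and the expected number of stretches is $O(\epsilon T)$.

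Let $\Phi$ be the step in which nobody reflects. It fixes every $a$, and hence every state, so it is invertible. Let $E_i$ be the step in which only player $i$ reflects, and put $J_i=\Phi^{-1}E_i$. Since a player's state does not depend on its own decision, $J_i$ acts as follows.

- For player $i$, it fixes $S$ and $s$ and replaces $p$ by $s-p$. Thus it exchanges $a$ with $b+s$, and $d$ with $\hat d$.
- For any other player, it fixes $a$. It adds to $S$ that player's state under $d^i$ minus its state under $\hat d^i$.

So $J_i$ is an involution. Both $\Phi$ and $J_i$ are bijections pieced together from translations and sign changes, and therefore preserve $dx$. The map $J_i$ changes $\mu$ by a factor $1+O(\epsilon)$. For $|m|\le\Lambda$, the map $\Phi^m$ changes $\mu$ by a factor between $1/C$ and $C$.

Call $p$ *regular* for $s$ if $\big||p-s|_1-|p|_1\big|\ge\gamma$. Let $\mathcal R_i$ be the set of configurations in which player $i$'s perturbation is regular for its state. This set is invariant under $J_i$. By (N1), all slopes of the convex function $\alpha\mapsto|p-\alpha s|_1$ have absolute value at least $\gamma$. Hence, for any $p$,

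$$\text{at most one of the vectors } p-\alpha s,\ \alpha\in\mathbb Z,\text{ is irregular for } s. \tag{1}$$

Let $P$ be the transition kernel on configurations.

**Lemma 1.** $\pi P\le(1+C\epsilon^2)\pi$.

*Proof.* The density of $\pi P$ with respect to $\pi$ at $y$ is a sum over the steps $x\to y$. Each term is the probability of the step times $\mu(x)/\mu(y)$, and it factors over the players. Suppose a player has perturbation $q$ at $y$ and state $s$ at $x$. Put

$$\lambda(q,s)=\max\{0,\,1-\mu(q+s)/\mu(q)\}\le\epsilon A.$$

Its factor is $\lambda(q,s)$ if it reflected and $1-\lambda(q,s)$ if it did not. Let $\lambda_i$ be this quantity for player $i$, computed with its state at $y$.

There is one step into $y$ with no reflection. It has the same states as $y$ and contributes $\prod_i(1-\lambda_i)\le1-\sum_i\lambda_i+C\epsilon^2$. There is one step in which only $i$ reflects, since $E_i=\Phi J_i$ is a bijection. In it the other players keep their decisions, so player $i$ has the same state as at $y$, and the contribution is at most $\lambda_i$. Any other step is determined by its decisions and its set of reflecting players. There are $O(1)$ such steps, and each contributes at most $(\epsilon A)^2$. ∎

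Let $f_t$ be the density, with respect to $\pi$, of the configuration in period $t$. Then $f_1$ is the indicator of $S=0$, and Lemma 1 gives $f_t\le C$ for $t\le T$. The totals can take at most $T^C$ values, so $f_t$ is supported on a set of $\pi$-measure at most $T^C$. Define

$$u=\Big(\sum_{t=1}^Tf_t\Big)^{1/2},\qquad d\nu=u^2\,d\pi.$$

Thus $\nu(Y)$ is the expected number of periods spent in $Y$. Since $\epsilon|p|_1$ has an exponential tail under $\mu$, we can fix $\ell=C\log T$ so that

$$\nu(|p|_1>\Lambda\ell)\le1/T. \tag{2}$$

**Lemma 2.** *For all integers $|m|\le\Lambda$ and all players $i$,*

$$\int(u-u\circ\Phi^m)^2\,d\pi\le C\Lambda\ell,\qquad\int_{\mathcal R_i}(u-u\circ J_i)^2\,d\pi\le C\Lambda\ell.$$

*Proof.* Let $H_t=\int f_t\log f_t\,d\pi$. The bounds on $f_t$ and its support, with Jensen's inequality, give $-C\ell\le H_t\le C$. Let $1\le m\le\Lambda$ and $t+m\le T$. Apply the inequality

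$$(\sqrt\alpha-\sqrt\beta)^2\le\alpha\log(\alpha/\beta)-\alpha+\beta$$

with $\alpha=f_t(x)$ and $\beta=f_{t+m}(y)$. By Lemma 1,

$$\iint\Big(\sqrt{f_t(x)}-\sqrt{f_{t+m}(y)}\Big)^2\pi(dx)P^m(x,dy)\le H_t-H_{t+m}+Cm\epsilon^2.$$

Summed over $t$, the right side is at most $Cm\ell$.

Now $u(x)$ is the Euclidean length of the vector $(\sqrt{f_t(x)})_t$. Compare this vector with the one for $y$, shifted by $m$ places. There are at most $2m$ unmatched entries, and the square of each has integral $O(1)$. The triangle inequality gives

$$\iint(u(x)-u(y))^2\,\pi(dx)P^m(x,dy)\le Cm\ell. \tag{3}$$

With probability at least $(1-\epsilon A)^{km}\ge1/C$, nobody reflects for $m$ periods. This proves the first bound for $m>0$. A change of variables gives it for $m<0$.

On the part of $\mathcal R_i$ where $|p-s|_1>|p|_1$, the step $E_i$ has probability at least $\epsilon/C$. By (3) with $m=1$, the integral of $(u-u\circ E_i)^2$ over this part is at most $C\Lambda\ell$. The first bound lets us replace $E_i$ by $\Phi^{-1}E_i=J_i$. Finally, $J_i$ exchanges this part of $\mathcal R_i$ with the rest of $\mathcal R_i$. ∎

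**Lemma 3.** *If $|\psi|\le C$ and $|\psi+\psi\circ J_i|\le C\epsilon$ everywhere, then*

$$\Big|\int\psi\,d\nu\Big|\le C\Big(\Lambda\ell\int\psi^2\,d\nu\Big)^{1/2}+C\Lambda\ell.$$

*Proof.* By (1), each stretch has at most one period outside $\mathcal R_i$. These periods contribute $O(\epsilon T)$. On $\mathcal R_i$, change variables by $J_i$. Since $\mu$ changes by a factor $1+O(\epsilon)$ and $\nu$ has total mass $T$,

$$2\int_{\mathcal R_i}\psi\,d\nu=\int_{\mathcal R_i}\psi\,(u^2-u^2\circ J_i)\,d\pi+O(\epsilon T).$$

With $\Delta=u-u\circ J_i$, we have $|u^2-u^2\circ J_i|\le2u|\Delta|+\Delta^2$. Apply Cauchy–Schwarz and Lemma 2. ∎

### A.3 The regret of FLL\*

**Lemma 4.** *Each player has* $E[\text{regret}]\le C\sqrt{\Lambda\ell\,\nu(d\ne\hat d)}+C\Lambda\ell$.

*Proof.* The function $g(z)=M(z)\cdot z$ is concave and Lipschitz. Let $Q_t=(g(a_t)+g(b_t))/2$. Then $Q_1\ge-C|p_1|_1$, and $Q_T\le g(s_{1:T})+C$ by concavity.

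If nobody reflects in period $t$, then with $b=b_t$ and $s=s_t=s_{t+1}$,

$$Q_{t+1}-Q_t=\frac{g(b+2s)-g(b)}2\ \ge\ M(b+2s)\cdot s\ \ge\ M(b+3s)\cdot s=\hat d_{t+1}\cdot s_{t+1}.$$

Both inequalities follow from the definition of $M$. In any other period $|Q_{t+1}-Q_t|\le C$, because $Q$ is symmetric in $a$ and $b$. Summing and taking expectations,

$$E\Big[\sum_t\hat d_t\cdot s_t-g(s_{1:T})\Big]\le C\Lambda+C\epsilon T.$$

The expected regret is the left side plus $\int\psi\,d\nu$, where $\psi=(d-\hat d)\cdot s$. This function changes sign under the player's own $J_i$, so Lemma 3 applies. ∎

*Proof of Theorem 2.* Use $\nu(d\ne\hat d)\le T$ in Lemma 4. ∎

### A.4 Two players

Now assume that the game is a nondegenerate two-player game. When one player is under discussion, primes mark the quantities of its opponent. We write $J$ and $J'$ for their two involutions.

Let $\chi(y)$ be 1 for $|y|\le2\Lambda\ell$, 0 for $|y|\ge3\Lambda\ell$, and linear in between. Define

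$$U=\sum_{\text{players}}\ \sum_{\text{ties }w}\int\chi(w\cdot S)\,d\nu,\qquad V=1+\epsilon U.$$

If $d\ne\hat d$, then a tie meets the segment from $a$ to $b+s$. So (2) gives $\nu(d\ne\hat d)\le U+1$. A player switches only by reflecting while $d\ne\hat d$. Together with Lemma 4, this gives

$$E[\text{switches}]\le CV,\qquad E[\text{regret}]\le C\Lambda\big(\sqrt{\ell V}+\ell\big). \tag{4}$$

It remains to bound $V$. Call a period a *crossing* for a player if $M(b+s)\ne M(b+3s)$. At a crossing, $b$ is within $3A$ of a tie. Let $X$ be the expected number of crossings of the two players together.

**Lemma 5.** $V\le C\ell(X+1)$.

*Proof.* We first show that a player's unordered pair $\{d,\hat d\}$ changes at most $X+C$ times in expectation. Within a stretch, it changes only at a crossing. At the end of a stretch, it can change only if $b$ is within $5A$ of a tie, or if the player reflects while $a$ is within $2A$ of a tie.

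By (N2), each stretch has $O(1)$ periods with $b$ within $5A$ of a tie. So the expected number of such periods in which someone reflects is $O(\epsilon^2T)=O(1)$. Every value of $a$ but the first is the $b+s$ of an earlier reflection, and is given up only once. So events of the second kind also number $O(1)$ in expectation.

Now fix a player and one of its ties $w$. Let $\bar s$ be the average of its states under the opponent's decisions $d'$ and $\hat d'$. Let $\theta$ be the sign of $w\cdot\bar s$. By (N2), $\theta\,w\cdot\bar s\ge\gamma/2$. Hence

$$\frac\gamma2\int\chi(w\cdot S)\,d\nu\le\int\theta\,\chi(w\cdot S)\,w\cdot(\bar s-s)\,d\nu+\int\theta\,\chi(w\cdot S)\,w\cdot s\,d\nu.$$

The map $J'$ fixes $\theta$, negates $\bar s-s$, and moves $S$ by $O(1)$. By Lemma 3, the first integral on the right is at most $C\sqrt{\Lambda\ell U}+C\Lambda\ell$.

For the second integral, let $\Xi$ be an antiderivative of $\chi$. Its total increase is $5\Lambda\ell$, and

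$$\chi(w\cdot S_t)\,w\cdot s_t=\Xi(w\cdot S_{t+1})-\Xi(w\cdot S_t)+O(\epsilon).$$

The sum telescopes while $\theta$ is constant, and $\theta$ changes only when $\{d',\hat d'\}$ does. So the second integral is at most $C\Lambda\ell(X+1)$.

Summing over players and ties gives $U\le C\sqrt{\Lambda\ell U}+C\Lambda\ell(X+1)$, which implies the lemma. ∎

To count crossings, think of a player's $a$ and $b$ as the positions of two markers. When the player does not reflect, the marker at $b$ advances by $2s$ and the other rests. When it reflects, both advance by $s$ and they exchange names.

A *leg* is a maximal sequence of successive advances of one marker made under the same decision of the opponent, ignoring rests. By (4), the expected number of legs is $O(V)$. A leg runs along a straight line that, by (N2), is transverse to every tie. So for $y\ge1$,

$$\text{a leg has } O(y)\text{ periods in which its marker is } b\text{ and lies within } y\text{ of a tie.} \tag{5}$$

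In particular, a leg has $O(1)$ crossings.

Let $\delta=\delta_0/\ell$ and $L\ge4\ell$, where $L$ and the constant $\delta_0\in(0,1]$ are chosen at the end. We sort the crossings into three kinds.

- A crossing is *cornered* if two different ties pass within $\delta\Lambda$ of $b$.
- Otherwise, it is *remote* if $S'$ is farther than $L\Lambda$ from all the opponent's ties.
- Otherwise, it is *close*.

**Lemma 6.** *The expected number of cornered crossings is at most $C\delta V+C$, with $C$ independent of $\delta_0$. The expected number of remote crossings is at most $C\epsilon T/L+C$.*

*Proof.* Consider a decision of the opponent that produces the state $s$. Call a point $z$ *bad* for this decision if the line $z+\mathbb Rs$ contains a point within $\delta\Lambda$ of two different ties. A leg with a cornered crossing starts at a point that is bad for its decision. Unless it is the marker's first leg, the previous leg ended at that point under a different decision.

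On the line of any leg, the points that are bad for some other decision form $O(1)$ intervals of length $O(\delta\Lambda)$. To see this, project by $z\mapsto(w\cdot z,\tilde w\cdot z)$ for each pair of ties. By (N3), the two states have linearly independent images.

Call a period *risky* if $b+s$ or $b+2s$ is bad for a decision other than the opponent's current one. This is determined by the configuration. Each leg accounts for $O(\delta\Lambda)$ risky periods, so their expected number is $O(\delta\Lambda V)$.

Now consider the last advance of the previous leg. If its marker was $b$, then the period was risky and somebody reflected in it. If its marker was $a$, then both players reflected. In any other case the leg would have continued. The expected number of such periods is at most $2\epsilon A\cdot O(\delta\Lambda V)+(\epsilon A)^2T$. This proves the first bound.

By (2), except with probability $1/T$, we have $|p|_1\le\Lambda\ell$ in all periods. In that case, for $\lfloor L\Lambda/(2A)\rfloor$ periods after a remote crossing, $a'$ stays within $L\Lambda$ of the value that $S'$ had at the crossing. So the opponent does not switch, and the player has only $O(1)$ crossings in these periods. This proves the second bound. ∎

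The close crossings are the main case. Fix a player, and put

$$m=\Big\lfloor\frac{\delta\Lambda}{30A}\Big\rfloor,\qquad r=\Big\lfloor\frac{\gamma m}{10A}\Big\rfloor.$$

Both are of order $\delta\Lambda$, which tends to infinity with $T$.

Fix a tie $w$ and two decisions $e\ne\tilde e$ of the player. Let $G(\rho,y)$ be the set of configurations such that $|w\cdot b|\le y$ and such that, in the ball of radius $\rho$ about $b$, the oracle returns $e$ where $w\cdot z>0$ and $\tilde e$ where $w\cdot z<0$. Put

$$G=G(\delta\Lambda/2,\,5rA),\qquad G^+=G(\delta\Lambda/4,\,9rA).$$

By (5), $\nu(G^+)\le C\delta\Lambda V$.

Let $s'(e)$ be the opponent's state when the player plays $e$, and put $v=r\,(s'(e)-s'(\tilde e))$. Let $\tau$ be the map that adds $v$ to $S'$ and fixes $S$, $a$ and $a'$. It preserves $dx$ and changes $\mu$ by a bounded factor. The next lemma shows that near the tie, this shift of the opponent's total can be built from a few of the maps $\Phi^j$ and $J$.

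**Lemma 7.** $\displaystyle\int_{G^+}(u-u\circ\tau)^2\,d\pi\le C\Lambda\ell$.

*Proof.* The maps $\Phi$ and $J$ fix $a'$, so they fix the player's state $s$. Use the coordinates $a$ and $\hat a=b+s$, and write $\phi(z)=s'(M(z))$. The map $\Phi^j$ adds $2js$ to $\hat a$ and adds $j\phi(a)$ to $S'$. The map $J$ exchanges $a$ and $\hat a$, and adds $\phi(a)-\phi(\hat a)$ to $S'$.

For an integer $\alpha$, the *rectangle at* $\alpha$ applies the following maps from left to right:

$$\Phi^{\alpha+2m},\ J,\ \Phi^{r},\ J,\ \Phi^{-2m},\ J,\ \Phi^{-r},\ J,\ \Phi^{-\alpha}.$$

It restores $a$ and $\hat a$, and hence $S$. The four contributions of $J$ to $S'$ cancel. So its only effect is to add to $S'$ the vector

$$2m\big[\phi(a)-\phi(a+2rs)\big]+r\big[\phi(\hat a+2(\alpha+2m)s)-\phi(\hat a+2\alpha s)\big]. \tag{6}$$

All four uses of $J$ are at regular configurations if $p-js$ is regular for each $j$ in $\{\alpha+2m,\ \alpha+2m-r,\ \alpha-r,\ \alpha\}$. By (1), this holds for at least one of any five consecutive values of $\alpha$. Choose such values $\alpha_1\in[-m,-m+4]$ and $\alpha_2\in[m,m+4]$.

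Let the starting configuration $x$ be in $G^+$. For $\alpha\in\{\alpha_1,\alpha_2\}$, the points in the second bracket of (6) are within $(6m+9)A<\delta\Lambda/4$ of $b$. Also $|w\cdot\hat a|\le10rA<2\gamma(m-4)$. So these two points lie on opposite sides of the tie for $\alpha_1$, and on the same side for $\alpha_2$.

The second term of (6) is therefore $\pm v$ for $\alpha_1$ and $0$ for $\alpha_2$. The first term is the same for both. Hence one of the two rectangles, followed by the inverse of the other, takes $x$ to $\tau x$.

We have joined $x$ to $\tau x$ by 18 moves, each covered by Lemma 2. As $x$ ranges over $G^+$, at most 50 sequences of moves are used. Every prefix of each sequence is a bijection that preserves $dx$ and changes $\mu$ by a bounded factor. Apply Cauchy–Schwarz along the path, change variables in each term, and sum over the sequences. ∎

**Lemma 8.** *For every tie $w'$ of the opponent,*

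$$\nu\big(G\cap\{|w'\cdot S'|\le2L\Lambda\}\big)\le CL\ell\Lambda\sqrt V.$$

*Proof.* Repeating $\tau$ would make $p'$ large, so we alternate it with $J'$. Let $\Psi$ apply $J',\tau,J',\tau$ in this order. These maps fix $a$, and hence $s'$. With $\hat a'=b'+s'$, they act on the opponent by

$$(a',\hat a')\to(\hat a',a')\to(\hat a',a'+2v)\to(a'+2v,\hat a')\to(a'+2v,\hat a'+2v).$$

So $\Psi$ adds $2v$ to $S'$ and fixes $p'$.

The changes that $J'$ makes to $S$ telescope. After any number of these steps, $S$ has changed by a difference of two states, so $b$ has moved by at most $4A$. Thus an orbit that starts in $G$ stays in $G^+$, including at the intermediate steps. Moreover, $\mu(\Psi^jx)/\mu(x)$ lies between $1/C$ and $C$ for all $j\ge0$.

Both uses of $J'$ are at regular configurations if $p'$ and $p'+v$ are regular for $s'$. This property is preserved by $\Psi$. By (1), it fails at most twice in a stretch, and so on a set of $\nu$-measure $O(\Lambda)$. Let $Y$ be the part of the set in the lemma where it holds. Put $Y^*=\bigcup_{j\ge0}\Psi^jY$, so that $\Psi Y^*\subset Y^*\subset G^+$. Lemmas 2 and 7 give

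$$\int_{Y^*}(u-u\circ\Psi)^2\,d\pi\le C\Lambda\ell.$$

By (N2), $|w'\cdot v|\ge\gamma r$. So a configuration lies in at most $CL\Lambda/r\le CL\ell$ of the sets $\Psi^jY$. Also $u(\Psi^jx)=0$ for large $j$, because $S'$ leaves the range that can be reached in $T$ periods. Hence

$$u(x)^2\le\sum_{j\ge0}\big|u(\Psi^jx)^2-u(\Psi^{j+1}x)^2\big|.$$

Integrate over $Y$ and apply Cauchy–Schwarz:

$$\nu(Y)\le CL\ell\int_{Y^*}|u^2-u^2\circ\Psi|\,d\pi\le CL\ell\sqrt{\nu(G^+)\,\Lambda\ell}.$$

Since $\nu(G^+)\le C\delta\Lambda V$ and $\delta\ell\le1$, the lemma follows. ∎

*Proof of Theorem 3.* At a close crossing, exactly one tie $w$ passes within $\delta\Lambda$ of $b$. The oracle is not constant on that ball, so it takes two different values $e,\tilde e$ on the two sides of $w$.

Given the past, with probability at least $1-2\epsilon Ar\ge1/2$, nobody reflects in the $r$ periods starting with the crossing. In that case all these periods are spent in one of the $O(1)$ sets covered by Lemma 8. Each period is counted in this way for $O(1)$ crossings, since they all lie in its own stretch. For the same reason, only $O(1)$ of these runs are cut short by the horizon. So the expected number of close crossings is at most

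$$C+\frac{CL\ell\Lambda\sqrt V}{r}\le CL\ell^2\sqrt V.$$

Combining this with Lemmas 5 and 6,

$$V\le C_1\delta_0V+C\ell\Big(\frac{\epsilon T}L+L\ell^2\sqrt V\Big),$$

where $C_1\ge1$ does not depend on $\delta_0$. Take $\delta_0=1/(2C_1)$. Then

$$V\le C\Big(\frac{\ell\,\epsilon T}{L}+L^2\ell^6\Big).$$

The choice $L=4\ell+(\epsilon T)^{1/3}/\ell^2$ gives $V\le C\big((\epsilon T)^{2/3}\ell^3+\ell^8\big)$. Substituting in (4) proves both bounds. ∎

### A.5 Tightness

*Proof of Theorem 4.* Write $d_t$ for the pair of unit vectors played in period $t$, and $d^*$ for the equilibrium. The two regrets at time $t$ add up to $t$ times the duality gap of $d_{1:t}/t$. The gap is a nonnegative piecewise linear function on a polytope, and it vanishes only at $d^*$. So the sum of the regrets is at least $|d_{1:t}-td^*|_1/C$.

Some coordinate of $d^*$ lies strictly between 0 and 1. While the decisions stay fixed, that coordinate of $d_{1:t}-td^*$ runs through an arithmetic progression whose step has size at least $1/C$. Over $m$ such periods, its absolute values add up to at least $(m^2-1)/C$.

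If there are $N$ switches, they cut $(T/2,T]$ into at most $N+1$ such runs. By Cauchy–Schwarz,

$$\sum_{T/2<t\le T}(\text{sum of the regrets at time } t)\ \ge\ \frac1C\Big(\frac{T^2}{4(N+1)}-T\Big).$$

Take expectations and use $E[1/(N+1)]\ge1/(W+1)$. Since $R\ge0$, this gives $(R+1)(W+1)=\Omega(T)$.

For FLL\*($c/\sqrt T$) and large $T$, Theorem 3 applies to every horizon in $(T/2,T]$. It gives $R=O(T^{2/3}\log^2T)$ and $W=O(T^{1/3}\log^3T)$. Each of these, with the bound on the product, gives the stated lower bound on the other. ∎
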